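\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}

\title{Arbitrary-Accuracy Neural Approximation with Continuous\\ Activations Needs Superlinearly Many Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many nonzero weights a feedforward network needs in order to approximate every continuous function on $[0,1]^d$ uniformly and to any accuracy. With a discontinuous activation, $2d+1$ weights are known to suffice. We prove that no continuous activation achieves $O(d)$. At any depth, $\Omega(d\,\alpha(d))$ weights are necessary, where $\alpha$ is the inverse Ackermann function. With two hidden layers, more than $d^{3/2}-\frac32d$ are necessary. Both bounds hold for a single polynomial target, at unlimited precision, and even if each neuron has its own target-dependent continuous activation. The main tool is a sharp lower bound for two-party protocols with continuous real messages, proved by equivariant topology. A complementary construction with $O(d\log d)$ weights shows that the first bound is tight up to a logarithmic factor and that depth saves a polynomial factor. For bounded fan-out, the minimal number of neurons is $\Theta(d\log d)$.
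\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical density theorems for feedforward networks \cite{cybenko,leshno} let the network grow as the accuracy improves. Maiorov and Pinkus \cite{maiorov} deduced from Kolmogorov's superposition theorem \cite{kolmogorov} that this growth can be avoided: for a well-chosen activation, one architecture with two hidden layers is dense in $C([0,1]^d)$. Later \emph{fixed-size} approximators have computable or elementary activations \cite{guliyev,yarotsky,zhang}. For continuous activations these works give networks with $O(d^2)$ nonzero weights. Cheng, Wang and Wang \cite{cww} recently showed that a piecewise-constant activation needs only $d+1$ hidden neurons and $2d+1$ nonzero weights, and that a continuous one does equally well in $L^p$ for $p<\infty$. They proved that for $d=2$ continuity costs at least one more neuron in the uniform norm, and they asked for the minimal neuron count with a continuous activation. We study the cost of continuity through the number of nonzero weights, and we address two questions.

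\paragraph{Is linear size possible with a continuous activation?}
The earlier lower bounds that we know for arbitrary continuous activations are linear in $d$. They include the bounds of \cite{cww,maiti} and Sternfeld's theorem that exact superpositions with fixed inner functions need $2d+1$ terms \cite{sternfeld}. Maiti, Michelle and Yang \cite{maiti} obtain $O(d)$ \emph{distinct} parameters, but they reuse them in a network with quadratically many neurons. It was therefore possible that continuity costs only a constant factor. We prove that \textbf{linear size is impossible, for every continuous activation and at every depth} (Theorem~\ref{thm:main}). The proof also covers Kolmogorov--Arnold networks \cite{kan}, and networks of bounded depth with arbitrary skip connections.

\paragraph{What does a shallow network cost?}
By \cite{maiorov}, no lower bound for two hidden layers that holds for all continuous activations can grow with the accuracy. We show that such a bound can grow faster than $d$ by a polynomial factor: \textbf{two hidden layers need more than $d^{3/2}-\frac32d$ weights} (Theorem~\ref{thm:two}). Deeper networks need only $O(d\log d)$ weights, or $O(d^{1+\eta})$ at a fixed depth that depends on $\eta>0$ (Theorem~\ref{thm:upper}). Thus depth saves a polynomial factor even when the shallow network may choose its continuous activations freely.

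\paragraph{Lower bounds without smoothness.}
Counting arguments do not apply here, because the parameters have unlimited precision and the VC dimension is infinite. Differentiation does not apply either, because uniform approximation gives no control of derivatives. We instead view a network as a two-party protocol with real messages. Such protocols were studied by Abelson \cite{abelson} for exact computation with smooth messages, and in \cite{luo,blanc} for algebraic messages. Topological arguments have been used to bound the total dimension of a message space \cite{mount} or of a sum-pooling layer \cite{wagstaff}. We need an asymmetric bound, in the spirit of \cite{miltersen}, in which one party holds far fewer coordinates than the other party sends. We prove the best possible one: to approximate a generic polynomial, one of the parties must send as many real numbers as it has coordinates (Proposition~\ref{prop:comm}). We then combine it with the method of degree thresholds from the theory of superconcentrators \cite{dolev,pudlak,raz,gal}. Table~\ref{tab:comparison} compares the results with earlier work.

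\begin{table}[t]
\caption{Nonzero weights of fixed-size universal approximators on $[0,1]^d$. The norm is uniform except in the row marked $L^p$. The first two rows follow \cite[Table~1]{cww}.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference} & \textbf{Activation} & \textbf{Hidden layers} & \textbf{Weights}\\
\midrule
\cite{maiorov,guliyev} & continuous & $2$ & $O(d^2)$\\
\cite{yarotsky,zhang} & continuous, elementary & $O(1)$ & $O(d^2)$\\
\cite{cww} & piecewise constant & $2$ & $2d+1$\\
\cite{cww} ($L^p$) & continuous & $2$ & $2d+1$\\
\midrule
Theorem~\ref{thm:main} & \textbf{every} continuous one & any number & $\Omega(d\,\alpha(d))$\\
Theorem~\ref{thm:two} & \textbf{every} continuous one & $2$ & $>d^{3/2}-\frac32d$\\
Theorem~\ref{thm:upper} & continuous & $5h+1$ & $O_h(d^{1+2/h})$\\
Theorem~\ref{thm:upper} & continuous & $O(\log d)$ & $O(d\log d)$\\
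\bottomrule
\end{tabular}
\end{table}

Our \textbf{main contributions} are the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Superlinear weight count.} The minimal weight count $\mu_d$ over all continuous activations satisfies $\mu_d/d\to\infty$ (Theorem~\ref{thm:main}). To our knowledge this is the first superlinear lower bound valid for all continuous activations. It is tight up to a logarithmic factor (Theorem~\ref{thm:upper}).
\item \textbf{A polynomial bound for two hidden layers.} Such networks need $\Omega(d^{3/2})$ weights (Theorem~\ref{thm:two}). They need $\Omega(d^2)$ if each first-layer neuron reads one coordinate, as in Kolmogorov's formula (Remark~\ref{rem:kolmogorov}).
\item \textbf{Neuron count at bounded fan-out.} The minimal number of neurons is then $\Theta(d\log d)$ (Theorem~\ref{thm:fanout}). We do not determine the neuron count for fully connected layers.
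\end{enumerate}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:weights} bounds the minimal weight count from both sides. Section~\ref{sec:two} treats two hidden layers and Section~\ref{sec:fanout} treats bounded fan-out. Section~\ref{sec:discussion} lists limitations and open problems. The remaining proofs are in the appendices.

\section{Setting}
\label{sec:setting}
Throughout, $d\ge2$, $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the uniform norm on $[0,1]^d$.

\paragraph{Networks.}
As in \cite{cww}, a \emph{feedforward network} with activation $\phi$ and $L$ hidden layers computes
\begin{equation}
\bm h_0=\bx,\qquad \bm h_k=\phi(\bm W_k\bm h_{k-1}+\bm b_k)\quad(k\in[L]),\qquad \Phi(\bx)=\ba^\top\bm h_L+b_{L+1}.
\label{eq:network}
\end{equation}
Its \emph{weights} are the entries of $\bm W_1,\dots,\bm W_L$ and $\ba$.

\begin{definition}[Minimal weight count]
Let $\mu_d$ be the least $W$ for which there is a continuous $\phi:\R\to\R$ such that the networks \eqref{eq:network} with at most $W$ nonzero weights are dense in $C([0,1]^d)$. Define $\mu_{d,L}$ in the same way, using only networks with at most $L$ hidden layers.
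\end{definition}
The widths and the positions of the nonzero weights may depend on the target and the accuracy.

\paragraph{Continuous networks.}
We prove the main lower bound in a larger class. A \emph{continuous network} is a finite acyclic directed graph with $d$ \emph{inputs}, which have no incoming edges and carry $x_1,\dots,x_d$. Every other node $v$ carries
\begin{equation}
h_v=g_v\Bigl(\sum_{u\to v}\varphi_{uv}(h_u)\Bigr),\qquad g_v,\varphi_{uv}\in C(\R).
\label{eq:node}
\end{equation}
One such node without outgoing edges is the \emph{output}, whose value is $\Phi$, and the others are \emph{hidden}. The \emph{size} is the number of edges, and the \emph{length} is the largest number of edges on a directed path. The \emph{fan-out} of a node is its number of outgoing edges.

The network is \emph{layered} if the inputs form layer $0$, the hidden nodes form layers $1,\dots,L$, and every edge either goes from one layer to the next or ends at the output. For continuous $\phi$, a network \eqref{eq:network} is a layered continuous network whose size is its number of nonzero weights. The networks with skip connections in \cite{cww} and Kolmogorov--Arnold networks are also layered.

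\paragraph{The inverse Ackermann function.}
Write $F^{(n)}$ for the $n$-th iterate of $F$, and set
\[
A_0(n):=n+1,\qquad A_{s+1}(n):=A_s^{(n)}(n),\qquad \alpha(d):=\min\{n\ge1:A_n(n)\ge d\}.
\]
Then $\alpha(d)\to\infty$, although extremely slowly.

\paragraph{Generic targets.}
Fix any integer $\kappa\ge(d^2+1)(d+1)$, and let $\mathcal P$ be the space of polynomials in $d$ variables of total degree at most $\kappa$. A statement holds for \emph{generic} $f$ if it holds for Lebesgue-almost every $f\in\mathcal P$.

\section{Minimal weight count: superlinear in $d$}
\label{sec:weights}

\subsection{Necessity: $O(d)$ weights never suffice}
\label{subsec:lower}
We first bound the communication needed to approximate a generic target. We then show that a network of linear size would violate this bound.

\paragraph{Continuous protocols.}
Alice holds $\bz\in[0,1]^t$ and Bob holds $\by\in[0,1]^m$. They send finitely many real messages $\tau_1,\tau_2,\dots$ in a fixed order of speaking. The $i$-th message is
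\[
\tau_i=a_i(\bz,\tau_1,\dots,\tau_{i-1})\qquad\text{or}\qquad\tau_i=b_i(\by,\tau_1,\dots,\tau_{i-1}),
\]
according to whether Alice or Bob sends it. The functions $a_i$ and $b_i$ are continuous and are defined for all real values of the earlier messages. The list of all messages is the \emph{transcript}. The protocol \emph{computes} $\Phi$ if the transcript determines $\Phi(\bz,\by)$.

\begin{proposition}[Rectangle obstruction]
\label{prop:rectangle}
For all $t,m\ge1$ and $q\ge2$ there is $\rho>0$ with the following property. Suppose that in a continuous protocol Alice sends fewer than $t$ messages and Bob sends fewer than $m$. Then the transcript is constant on some product $Z\times Y$, where each of $Z\subset[0,1]^t$ and $Y\subset[0,1]^m$ consists of $q$ points at mutual distances at least $\rho$.
\end{proposition}
The proof is in Appendix~\ref{app:rectangle}. For one party this is a coincidence theorem of the type of Cohen and Lusk \cite{cohen}. The new step handles the interaction, by running the protocol on averaged messages. Since $\rho$ does not depend on the protocol, the statement also controls approximate computation.

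\begin{proposition}[Communication lower bound]
\label{prop:comm}
For generic $f$ there is $\varepsilon>0$ with the following property. Give any $t$ coordinates to Alice, where $1\le t\le d-1$, and give the others to Bob. If a continuous protocol computes a function $\Phi$ with $\|f-\Phi\|\le\varepsilon$, then Alice sends at least $t$ messages or Bob sends at least $d-t$.
\end{proposition}
The proof is in Appendix~\ref{app:comm}. The bound is sharp for $2\le t\le d-2$, since either party can send all its coordinates and receive the value of $f$ in reply.

For a set $I$ of inputs and a set $S$ of non-input nodes, let $R_S(I)$ be the set of endpoints of directed paths that start in $I$ and have no interior node in $S$. Paths without edges are allowed, so $I\subseteq R_S(I)$.

\begin{proposition}[Bottleneck obstruction]
\label{prop:bottleneck}
Let $f$ and $\varepsilon$ be as in Proposition~\ref{prop:comm}. Let $B$ be a set of non-input nodes of a continuous network, and suppose that $\|f-G((h_v)_{v\in B})\|\le\varepsilon$ for some continuous $G:\R^B\to\R$. Then for every set $S$ of non-input nodes and every set $I$ of $|S|+2$ inputs,
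\[
|R_S(I)|+|B|\ge d .
\]
\end{proposition}
The proof is in Appendix~\ref{app:bottleneck}. Sparse graphs of small length cannot meet this condition when $B$ is small.

\begin{proposition}[Small reach in sparse graphs]
\label{prop:graph}
Let $k\ge1$ be an integer with $3k+3<\alpha(d)$. In a network of size at most $kd$ and length at most $k$, there are a set $S$ of non-input nodes and a set $I$ of $|S|+2$ inputs with $|R_S(I)|\le d/2-1$.
\end{proposition}
This is a variant of known graph lemmas \cite{dolev,pudlak,raz}. Appendix~\ref{app:graph} proves it directly in the form that we need. Finally, a layered network of linear size must have a narrow layer close to the input, and that layer can serve as $B$. This gives our main theorem.

\begin{theorem}[Superlinear lower bound]
\label{thm:main}
For generic $f$ there is $\varepsilon>0$ such that every continuous network of size $W$ with $\|f-\Phi\|\le\varepsilon$ satisfies the following.
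\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If its length is $\ell$, then $\max\{\ell,\lceil W/d\rceil\}\ge\alpha(d)/3-1$.
\item If it is layered, with any number of layers, then $W\ge d\,(\alpha(d)/6-2)$.
\end{enumerate}
In particular,
\[
\mu_d\ge d\Bigl(\frac{\alpha(d)}6-2\Bigr),\qquad\text{and hence}\qquad\frac{\mu_d}{d}\to\infty .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}[Both hypotheses are needed]
By \cite{cww}, $2d+1$ weights suffice if the activation may be discontinuous, and also if the error is measured in $L^p$ with $p<\infty$. The superlinear growth comes from requiring continuity and uniform accuracy together.
\end{remark}

\begin{remark}[Most targets are hard]
The degree $\kappa$ may be arbitrarily large, so the admissible targets $f$ are dense in $C([0,1]^d)$. Each has a neighborhood that contains no network violating (i) or (ii). These networks therefore form a nowhere dense set, even when all continuous activations are allowed at once.
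\end{remark}

\subsection{Sufficiency: $O(d\log d)$ weights}
\label{subsec:upper}
We now show that little room is left above Theorem~\ref{thm:main}. The construction combines Kolmogorov's staircases with disjoint transitions \cite{kolmogorov}, the use of medians to remove errors on transition regions \cite{lu}, and error reduction through sparse random graphs, as for noisy circuits \cite{pippenger}.

Let $b\ge2$, $h\ge1$ and $K:=64b$, and assume first that $d=b^h$. Given $f\in C([0,1]^d)$ and $\varepsilon>0$, choose $\delta>0$ such that $|f(\bx)-f(\by)|\le\varepsilon$ whenever $|\bx-\by|_\infty\le\delta$. For now each neuron may have its own continuous activation. The \emph{median} of $K$ numbers means the $(K/2)$-th smallest. It lies in every interval that contains more than half of the numbers.

\begin{lemma}[Wiring]
\label{lem:wiring}
Let $n\ge1$ and $\{N,N'\}=\{32n,32bn\}$. There is a map $\sigma:[N']\times[K]\to[N]$, taking each value exactly $N'K/N$ times, with the following property. For every $T\subseteq[N]$ with $|T|\le N/16$, fewer than $n$ indices $r\in[N']$ have $\sigma(r,i)\in T$ for at least $K/2$ values of $i$.
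\end{lemma}
The proof is in Appendix~\ref{app:upper}.

\paragraph{Staircases.}
For $1\le i\le J$, $m\in\Z$ and $\theta\in[0,1)$, let
\[
Q_{i,J}(m+\theta):=m+\min\{1,\max\{0,J\theta-i+1\}\}.
\]
This function is continuous and nondecreasing, fixes the integers, and moves each point by at most $1$. For every real $s$, at most one of $Q_{1,J}(s),\dots,Q_{J,J}(s)$ is not an integer.

\paragraph{Encoders.}
An \emph{encoder} for a block $\bx\in[0,1]^n$ of coordinates consists of an integer $M\ge1$, neurons $\chi_1,\dots,\chi_{32n}$ in one layer with values in $[0,M]$, and maps $\pi_r:\{0,\dots,M\}\to[0,1]^n$. Call $\chi_r$ \emph{good} at $\bx$ if $\chi_r(\bx)$ is an integer and $|\pi_r(\chi_r(\bx))-\bx|_\infty\le\delta$. We require that at every $\bx$,
\begin{equation}
\text{at most $n$ values are not integers, and at most $2n$ neurons are not good.}
\label{eq:encoder}
\end{equation}
For $n=1$, take $M\ge1/\delta$, $\chi_r(x):=Q_{r,32}(Mx)$ and $\pi_r(m):=m/M$.

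Two further layers merge $b$ copies $(\chi_{\beta,r})_{r}$, $\beta\in[b]$, of an encoder for $n$ coordinates into an encoder for $bn$ coordinates. Take $\sigma$ from Lemma~\ref{lem:wiring} with $N=32n$, and for $r\in[32bn]$ set
\[
s_{\beta,r,i}:=Q_{e(r,i),\,bK}\bigl(\chi_{\beta,\sigma(r,i)}\bigr),\qquad
\chi'_r:=\sum_{\beta=1}^b\sum_{i=1}^K(M+1)^{(\beta-1)K+i-1}s_{\beta,r,i}.
\]
Here $e$ numbers the $bK$ pairs in each fiber of $\sigma$, and the new range bound is $(M+1)^{bK}-1$. The new map $\pi'_r$ reads the base-$(M+1)$ digits of its argument, applies $\pi_{\sigma(r,i)}$ to the digit indexed by $(\beta,i)$, and takes coordinatewise medians over $i$.

At most $bn$ old values are not integers, and each of them makes at most one $s_{\beta,r,i}$ nonintegral. So for all but at most $bn$ indices $r$, the value $\chi'_r$ is an integer with digits $s_{\beta,r,i}$. Such a neuron $\chi'_r$ is good unless, in some block $\beta$, at least $K/2$ of its digits come from neurons that are not good. By Lemma~\ref{lem:wiring} this happens for fewer than $bn$ indices. Hence \eqref{eq:encoder} holds with $bn$ in place of $n$.

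\paragraph{The network.}
After $h$ merges we have an encoder for all $d$ coordinates. In its last layer, replace the identity activation of neuron $r$ by a continuous interpolant of $m\mapsto f(\pi_r(m))$. This yields $32d$ \emph{votes}, of which at most $2d$ differ from $f(\bx)$ by more than $\varepsilon$. Call these votes \emph{wrong}.

Given $32bn$ votes of which at most $2bn$ are wrong, take $\sigma$ from Lemma~\ref{lem:wiring} with $N=32bn$. Let the $r$-th new vote be the median of the votes $\sigma(r,1),\dots,\sigma(r,K)$. Then fewer than $n$ of the $32n$ new votes are wrong. After $h$ such rounds $n=1$, so no vote is wrong, and we output any one of them.

By Kolmogorov's theorem \cite{kolmogorov}, every continuous function on a compact cube in $\R^K$ has the form $\sum_{j=0}^{2K}g_j(\sum_{i=1}^K\psi_{ji}(s_i))$ with continuous $g_j$ and $\psi_{ji}$. Each median therefore costs three layers and $O(K^2)$ weights. Every merge and every round costs $O(db^2)$ weights. The whole network has $5h+1$ hidden layers and $O(hb^{h+2})$ weights, and its fan-outs are bounded in terms of $b$.

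Appendix~\ref{app:upper} replaces all the activations by a single one without adding a weight. For $d<b^h$ we add dummy coordinates and set them to zero. Choosing $b=2$ and $h=\lceil\log_2d\rceil$, or fixing $h$ and choosing $b=\lceil d^{1/h}\rceil$, we obtain the following.

\begin{theorem}[Near-linear upper bound]
\label{thm:upper}
We have $\mu_d=O(d\log d)$, and this is attained with all fan-outs bounded by an absolute constant $\Delta_0$. For every fixed $h\ge1$, we have $\mu_{d,5h+1}=O(d^{1+2/h})$.
\end{theorem}

\section{Two hidden layers: at least of order $d^{3/2}$ weights}
\label{sec:two}
For two hidden layers we can also use that the first preactivations are affine. Consider
\begin{equation}
\Phi(\bx)=\sum_rg_r\Bigl(\sum_iw_{ri}\,\psi_i(\ba_i\cdot\bx)\Bigr)+\sum_i\gamma_i\,\psi_i(\ba_i\cdot\bx)+\gamma_0,
\label{eq:two}
\end{equation}
with arbitrary continuous $g_r$ and $\psi_i$, which absorb the biases. Let $W_1$ be the total number of nonzero entries of the vectors $\ba_i$, and let $W_2$ be the number of nonzero $w_{ri}$.

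If $W_2$ is small, few second-layer neurons have many incoming weights, and the Borsuk--Ulam theorem lets us cancel all of them by moving a few coordinates. Each remaining term is constant in some direction, so a finite difference removes it, as in the classical argument for ridge functions. If $W_1$ is also small, the two operations can be carried out independently.

\begin{theorem}[Two hidden layers]
\label{thm:two}
For generic $f$ there is $\varepsilon>0$ such that every network \eqref{eq:two} with $\|f-\Phi\|\le\varepsilon$ has $W_1+W_2>d^{3/2}-\frac32d$. Together with Theorem~\ref{thm:upper}, this gives
\[
\mu_{d,2}>d^{3/2}-\tfrac32d,\qquad\text{whereas}\qquad\mu_{d,26}=O(d^{7/5}).
\]
\end{theorem}
The proof is in Appendix~\ref{app:two}.

\begin{remark}[Kolmogorov's format]
\label{rem:kolmogorov}
If $d\ge3$ and each $\ba_i$ has at most one nonzero entry, the same proof gives $W_2>d^2/4-d/2$. In this format the quadratic count of Kolmogorov's formula is optimal up to a constant, even for approximation and with inner functions that depend on the target.
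\end{remark}

\section{Neuron count at bounded fan-out: $\Theta(d\log d)$}
\label{sec:fanout}
When almost all fan-outs are bounded, Proposition~\ref{prop:bottleneck} forces logarithmically many wide layers. The upper and lower bounds then match, for neurons as well as for weights.

\begin{theorem}[Bounded fan-out]
\label{thm:fanout}
Let $f$ and $\varepsilon$ be as in Proposition~\ref{prop:comm}, and let $\Delta\ge2$. Consider a layered continuous network with $\|f-\Phi\|\le\varepsilon$ in which all nodes, except at most $\sqrt d$ hidden ones, have fan-out at most $\Delta$. Then it has at least
\[
\frac d2\Bigl\lfloor\log_\Delta\frac{\sqrt d}{24}\Bigr\rfloor
\]
hidden nodes, and at least as many edges. Hence, for each fixed $\Delta\ge\Delta_0$, the minimal neuron count and the minimal weight count of universal networks \eqref{eq:network} with a continuous activation and fan-out at most $\Delta$ are both $\Theta(d\log d)$.
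\end{theorem}
The proof is in Appendix~\ref{app:fanout}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
Theorems~\ref{thm:main} and~\ref{thm:two} count nonzero weights. They do not exclude $O(d)$ neurons joined by dense matrices, so the neuron question of \cite{cww} is answered here only for bounded fan-out. Theorem~\ref{thm:main} is an asymptotic statement, and it does not cover networks that are both deep and not layered. The hard targets and their accuracies are not explicit. The inverse Ackermann function cannot be improved in Proposition~\ref{prop:graph}, because good error-correcting codes have linear encoding circuits of size $O(d)$ and length $O(\alpha(d))$ \cite{gal,drucker}.

\paragraph{Open problems.}
(i) Is $\mu_d=\Theta(d\log d)$?
(ii) Is $\mu_{d,2}=\Theta(d^2)$?
(iii) Does every universal network \eqref{eq:network} with a continuous activation need superlinearly many neurons, even if its layers are fully connected?

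\begin{thebibliography}{99}
\small
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27 (1980), 384--392.
\bibitem{blanc} M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.
\bibitem{cww} Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{cohen} F. Cohen and E. L. Lusk. Configuration-like spaces and the Borsuk--Ulam theorem. \emph{Proc. Amer. Math. Soc.} 56 (1976), 313--317.
\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989), 303--314.
\bibitem{dolev} D. Dolev, C. Dwork, N. Pippenger and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. In \emph{STOC}, 1983.
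\bibitem{drucker} A. Drucker and Y. Li. On the minimum depth of circuits with linear number of wires encoding good codes. arXiv:2402.00378, 2024.
\bibitem{gal} A. G\'al, K. A. Hansen, M. Kouck\'y, P. Pudl\'ak and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{guliyev} N. J. Guliyev and V. E. Ismailov. Approximation capability of two hidden layer feedforward neural networks with fixed weights. \emph{Neurocomputing} 316 (2018), 262--269.
\bibitem{hatcher} A. Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993), 861--867.
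\bibitem{kan} Z. Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.
\bibitem{luo} Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. \emph{J. ACM} 40 (1993), 1019--1047.
\bibitem{maiorov} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999), 81--91.
\bibitem{maiti} A. Maiti, M. Michelle and H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv preprint, 2024.
\bibitem{matousek} J. Matou\v sek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{milnor} J. W. Milnor and J. D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{miltersen} P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.} 57 (1998), 37--49.
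\bibitem{mount} K. Mount and S. Reiter. The informational size of message spaces. \emph{J. Econom. Theory} 8 (1974), 161--192.
\bibitem{pippenger} N. Pippenger. On networks of noisy gates. In \emph{FOCS}, 1985.
\bibitem{pudlak} P. Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica} 14 (1994), 203--216.
\bibitem{raz} R. Raz and A. Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. \emph{SIAM J. Comput.} 32 (2003), 488--513.
\bibitem{sternfeld} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.} 50 (1985), 13--53.
\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{yarotsky} D. Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.
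\bibitem{zhang} S. Zhang, Z. Shen and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23 (2022).
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{subsec:lower}}

\subsection{Proof of Proposition~\ref{prop:rectangle}}
\label{app:rectangle}
By adding messages equal to zero, we may assume that Alice sends exactly $t-1$ messages and Bob exactly $m-1$. Fix a prime $p\ge q(t+m)$, which is odd, and put
\[
n_A:=\tfrac12(p-1)(t-1),\qquad n_B:=\tfrac12(p-1)(m-1).
\]

\paragraph{Step 1: spheres of $p$-tuples.}
Let $X_t$ be the space of tuples $(\bz_j)_{j\in\Z_p}$ of points of $(0,1)^t$ with at least $q$ distinct entries. The cyclic group $\Z_p$ acts on it by shifting the index. Identify $(0,1)^t$ with $\R^t$ by a homeomorphism. Then $X_t$ is the complement in $\R^{pt}$ of finitely many linear subspaces of dimension at most $(q-1)t$. By general position it is $((p-q+1)t-2)$-connected. Since $p\ge(q-2)t+3$, we have $(p-q+1)t-2\ge2n_A$.

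Let $\Z_p$ act on $S^{2n_A+1}\subset\C^{n_A+1}$ by $p$-th roots of unity. This sphere is a free $\Z_p$-cell complex of dimension $2n_A+1$, and $X_t$ is $2n_A$-connected. Extending over one orbit of cells at a time \cite[Section~6.2]{matousek} gives an equivariant continuous map
\[
S^{2n_A+1}\to X_t,\qquad\xi\mapsto(\bz_j(\xi))_{j\in\Z_p}.
\]
In the same way we obtain $S^{2n_B+1}\to X_m$, $\eta\mapsto(\by_j(\eta))_{j\in\Z_p}$.

For a tuple, consider the maximum, over all sets of $q$ indices, of the smallest distance between the corresponding entries. This is a continuous positive function on $X_t$ and on $X_m$. Let $\rho>0$ be its minimum on the two compact images. It depends only on $t$, $m$ and $q$.

\paragraph{Step 2: the averaged transcript.}
Let $E:=\{\bm w\in\R^{\Z_p}:\sum_jw_j=0\}$. For a pair $(\xi,\eta)$, define $\bar\tau_i\in\R$ and $D_i\in E$ recursively. If Alice sends message $i$, set
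\[
\bar\tau_i:=\frac1p\sum_{j\in\Z_p}a_i\bigl(\bz_j(\xi),\bar\tau_1,\dots,\bar\tau_{i-1}\bigr),\qquad
D_i:=\Bigl(a_i\bigl(\bz_j(\xi),\bar\tau_1,\dots,\bar\tau_{i-1}\bigr)-\bar\tau_i\Bigr)_{j\in\Z_p}.
\]
If Bob sends it, use $b_i$ and $\by_j(\eta)$ instead. By induction, each $\bar\tau_i$ is continuous and invariant under $\Z_p\times\Z_p$. Hence the $D_i$ form a continuous equivariant map
\[
D:S^{2n_A+1}\times S^{2n_B+1}\to E^{t-1}\oplus E^{m-1}.
\]
Here the first copy of $\Z_p$ acts on $E^{t-1}$ by shifts and trivially on $E^{m-1}$, and the second copy does the opposite.

\paragraph{Step 3: the map $D$ has a zero.}
Let $\Lambda_A$ and $\Lambda_B$ be the quotients of the two spheres, which are lens spaces. The map $D$ is a section of the associated vector bundle over $\Lambda_A\times\Lambda_B$. As a real representation, $E$ is the sum of the complex characters $j\mapsto e^{2\pi\mathrm ijk/p}$ for $1\le k\le(p-1)/2$. The bundle is therefore a sum of $n_A$ complex line bundles $\lambda_A^{\otimes k}$ and $n_B$ complex line bundles $\lambda_B^{\otimes k}$, with all exponents $k$ prime to $p$. Here $\lambda_A$ and $\lambda_B$ are the line bundles of the standard character, pulled back from the two factors.

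Let $u_A\in H^2(\Lambda_A;\mathbb F_p)$ and $u_B\in H^2(\Lambda_B;\mathbb F_p)$ be the first Chern classes of these two line bundles modulo $p$. In the cohomology rings of the lens spaces, $u_A^{n_A}\ne0$ and $u_B^{n_B}\ne0$ \cite[Example~3.41]{hatcher}. Modulo $p$, the Euler class of our bundle is a nonzero multiple of $u_A^{n_A}\times u_B^{n_B}$, which is nonzero by the K\"unneth formula. A bundle with a nowhere vanishing section has zero Euler class \cite[Section~9]{milnor}. Hence $D(\xi,\eta)=0$ for some $(\xi,\eta)$.

\paragraph{Step 4: the rectangle.}
Fix such a zero, and run the protocol on any pair $(\bz_j(\xi),\by_{j'}(\eta))$. If the first $i-1$ messages are $\bar\tau_1,\dots,\bar\tau_{i-1}$, then $D_i=0$ shows that the next one is $\bar\tau_i$. So the transcript is the same for all $j$ and $j'$. By Step~1, each of the two tuples contains $q$ points at mutual distances at least $\rho$.\qed

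\subsection{Proof of Proposition~\ref{prop:comm}}
\label{app:comm}
We use the following dimension count here and in Appendix~\ref{app:two}.

\begin{lemma}
\label{lem:generic}
Let $\Theta\subseteq\R^e$ be open, and let $T_\theta:\mathcal P\to\R^M$ be surjective linear maps that depend smoothly on $\theta\in\Theta$. If $M>e$, then generic $f$ satisfies $T_\theta f\ne0$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The map $(\theta,f)\mapsto T_\theta f$ is a submersion. Its zero set is thus a smooth manifold of dimension $e+\dim\mathcal P-M<\dim\mathcal P$, whose projection to $\mathcal P$ has measure zero.
\end{proof}

There are finitely many ways to split the coordinates, so it suffices to treat one. Put $q:=d+1$. Let $\Theta\subset\R^{qd}$ consist of the lists $\theta$ of $q$ distinct points $\bz_i\in\R^t$ and $q$ distinct points $\by_j\in\R^{d-t}$. Define
\[
T_\theta f:=\bigl(f(\bz_i,\by_j)-f(\bz_1,\by_1)\bigr)_{(i,j)\ne(1,1)}\in\R^{q^2-1}.
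\]
Polynomials of degree at most $q-1=d$ interpolate arbitrary values at $q$ distinct points. By taking products, polynomials of degree at most $2d\le\kappa$ interpolate arbitrary values at the points $(\bz_i,\by_j)$. So $T_\theta$ is onto. Since $q^2-1=qd+d>qd$, Lemma~\ref{lem:generic} applies.

Fix a generic $f$, and take $\rho$ from Proposition~\ref{prop:rectangle} with $m=d-t$. The $\rho$-separated lists in the two closed cubes form a compact subset of $\Theta$. Hence $|T_\theta f|_\infty\ge3\varepsilon$ on this subset for some $\varepsilon>0$. Suppose that $\|f-\Phi\|\le\varepsilon$ and that a protocol computes $\Phi$ with fewer than $t$ messages from Alice and fewer than $d-t$ from Bob. By Proposition~\ref{prop:rectangle}, $T_\theta\Phi=0$ for some $\theta$ in the subset. Then $|T_\theta f|_\infty\le2\varepsilon$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:bottleneck}}
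\label{app:bottleneck}
Write $t:=|I|=|S|+2$ and $R:=R_S(I)$. We may assume $t<d$, since otherwise $|R|\ge d$. Give the inputs in $I$ to Alice and the other inputs to Bob.

The parties process the non-input nodes in a topological order. From their own inputs and the messages so far, Alice will be able to compute $h_v$ for every processed $v\in R$, and Bob for every processed $v$ that is outside $R$ or in $S$.
\begin{itemize}[itemsep=1pt]
\item If $v\notin R$, then every $u$ with $u\to v$ is outside $R$ or in $S$, by the definition of $R$. Bob computes $h_v$ without communication.
\item If $v\in R$, Bob sends the single number $\sum_{u\to v,\;u\notin R}\varphi_{uv}(h_u)$. Alice adds the other terms of \eqref{eq:node} and computes $h_v$. If $v\in S$, she sends $h_v$ to Bob.
\end{itemize}
At the end Bob sends $h_v$ for each $v\in B\setminus R$, and Alice sends $G((h_v)_{v\in B})$.

All functions in \eqref{eq:node} are continuous on $\R$, so this is a continuous protocol. Alice sends at most $|S|+1<t$ messages, and Bob sends at most $|R|-t+|B|$. Proposition~\ref{prop:comm} gives $|R|-t+|B|\ge d-t$.\qed

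\subsection{Proof of Proposition~\ref{prop:graph}}
\label{app:graph}

\paragraph{Step 1: growth functions.}
For integers $n\ge8$ define
\[
F_0(n):=n,\qquad G_e(n):=nF_e(n^3),\qquad F_{e+1}(n):=G_e^{(n^2)}(n).
\]
Then $F_e(n)\ge n$ and $G_e(n)>n$. We claim that $F_e\le A_{3e+2}$. The values $A_s(n)$ are nondecreasing in $s$ and in $n\ge1$, and $n^3\le n2^n=A_2(n)$ for $n\ge4$. If $F_e\le A_s$ with $s\ge2$, it follows that
\begin{align*}
G_e(n)&\le\bigl(A_s^{(2)}(n)\bigr)^2\le A_s^{(3)}(n)\le A_{s+1}(n),\\
F_{e+1}(n)&\le A_{s+1}^{(n^2)}(n^2)=A_{s+2}(n^2)\le A_{s+2}^{(2)}(n)\le A_{s+3}(n).
\end{align*}
This proves the claim by induction. With $n:=3k+3<\alpha(d)$ we obtain
\begin{equation}
6F_{k-1}(8k^2)\le6A_{n-1}(n^2)\le A_{n-1}^{(3)}(n)\le A_n(n)<d .
\label{eq:large}
\end{equation}
In particular, $d>48$.

\paragraph{Step 2: one level at a time.}
The \emph{level} of a node is the largest number of edges on a path ending there. Levels increase strictly along edges and are at most $k$. We construct sets of inputs $X_1\supseteq\dots\supseteq X_k$, integers $r_1,\dots,r_k\ge8k^2$, and sets $S_i$ of nodes of level $i$ for $1\le i<k$. For an input $j$, let $N_i(j)$ be the set of endpoints of paths from $j$ whose interior nodes have level less than $i$ and lie outside $S_1\cup\dots\cup S_{i-1}$. We maintain
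\[
|N_i(j)|\le r_i\qquad\text{for all }j\in X_i .
\]

Let $X_1$ consist of the inputs of fan-out at most $4k$, and let $r_1:=8k^2$. Then $|X_1|\ge3d/4$, and $|N_1(j)|\le4k+1\le r_1$ for $j\in X_1$.

Given $X_i$ and $r_i$ with $i<k$, put $e:=k-1-i$ and $H_m:=G_e^{(m)}(r_i)$. Consider the $4kr_i$ disjoint intervals $(H_m,H_{m+1}]$ with $0\le m<4kr_i$. For $j\in X_i$, the fan-outs of the nodes of $N_i(j)$ meet at most $r_i$ of these intervals. So some interval $(H_m,H_{m+1}]$ is met for at most $d/(4k)$ inputs $j\in X_i$. Remove these inputs to obtain $X_{i+1}$. Let $S_i$ consist of the nodes of level $i$ with fan-out greater than $H_{m+1}$, and let $r_{i+1}:=H_m^3$.

Let $j\in X_{i+1}$. Every node of $N_{i+1}(j)\setminus N_i(j)$ receives an edge from a node of level $i$ in $N_i(j)\setminus S_i$, and that node has fan-out at most $H_m$. Hence $|N_{i+1}(j)|\le r_i(1+H_m)\le r_{i+1}$, as required.

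Moreover, $H_{m+1}=H_mF_e(r_{i+1})\ge8k^2F_e(r_{i+1})$ and $m+1\le4kr_i\le r_i^2$. Therefore
\begin{equation}
|S_i|\le\frac{kd}{H_{m+1}}\le\frac{d}{8kF_{k-1-i}(r_{i+1})},\qquad
F_{k-1-i}(r_{i+1})\le H_{m+1}\le F_{k-i}(r_i).
\label{eq:levels}
\end{equation}

\paragraph{Step 3: the sets $S$ and $I$.}
Let $S:=S_1\cup\dots\cup S_{k-1}$. Interior nodes of paths have level less than $k$, so $R_S(\{j\})=N_k(j)$. By the second part of \eqref{eq:levels}, the sequence $F_{k-i}(r_i)$ is nonincreasing in $i$. Its first term is $F_{k-1}(8k^2)$ and its last term is $r_k$. The first part of \eqref{eq:levels} now gives $|S|r_k\le d/8$, and \eqref{eq:large} gives $r_k\le d/6$. Hence
\[
(|S|+2)\,r_k\le\frac d8+\frac d3\le\frac d2-1 .
\]
Since $|X_k|\ge3d/4-(k-1)d/(4k)\ge d/2$, we can choose $I\subseteq X_k$ with $|I|=|S|+2$. Then $|R_S(I)|\le|I|\,r_k\le d/2-1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
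\label{app:main}
Take $f$ and $\varepsilon$ from Proposition~\ref{prop:comm}. That proposition excludes a constant $\Phi$, so $W\ge1$.

\paragraph{Step 1: networks of small length.}
Let $k:=\max\{\ell,\lceil W/d\rceil\}$, and let $B$ consist of the output. If $3k+3<\alpha(d)$, then Proposition~\ref{prop:graph} yields $S$ and $I$ with $|R_S(I)|+|B|\le d/2$. This contradicts Proposition~\ref{prop:bottleneck} and proves (i).

\paragraph{Step 2: truncating a layered network.}
For $1\le i\le L$, the \emph{truncation at layer $i$} keeps layers $0,\dots,i$ and adds one node $o'$ with $g_{o'}$ equal to the identity. The node $o'$ receives those edges into the old output that start in layers $0,\dots,i-1$, with the same edge functions. The truncation has size at most $W$ and length at most $i$, and no fan-out increases.

Let $B_i$ consist of $o'$ and the nodes of layer $i$ that have an incoming edge. The other nodes of layer $i$ are constant. Hence the later layers and the old output express $\Phi$ as $G((h_v)_{v\in B_i})$ with a continuous $G:\R^{B_i}\to\R$.

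\paragraph{Step 3: a narrow layer.}
Let $C:=\lceil W/d\rceil$ and $k:=2C+1$, and suppose that $3k+3<\alpha(d)$. By (i), the network has length greater than $k$, so $L\ge k$. Since $W\le Cd<kd/2$, some layer $i\in[k]$ receives fewer than $d/2$ edges. Thus $|B_i|<d/2+1$. Proposition~\ref{prop:graph}, applied to the truncation at layer $i$, yields $S$ and $I$ with $|R_S(I)|+|B_i|<d$. This contradicts Proposition~\ref{prop:bottleneck}. Therefore $\alpha(d)\le6C+6\le6W/d+12$, which is (ii).\qed

\section{Details of Section~\ref{subsec:upper}}
\label{app:upper}

\paragraph{Proof of Lemma~\ref{lem:wiring}.}
In both cases $N$ divides $N'K$. Choose $\sigma$ uniformly among the maps that take each value $N'K/N$ times. Fix $T$ with $|T|\le N/16$. The values of $\sigma$ are drawn without replacement from a multiset in which at most a sixteenth of the elements lie in $T$. So any $e$ given pairs are all mapped into $T$ with probability at most $16^{-e}$.

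It follows that $n$ given indices $r$ each have at least $K/2$ values in $T$ with probability at most $2^{Kn}16^{-Kn/2}=2^{-Kn}$. There are at most $2^{N+N'}$ choices of $T$ and of these indices. Since $N+N'=32n(b+1)<Kn$, some $\sigma$ has the required property.\qed

\paragraph{A single activation.}
We use the device of Maiorov and Pinkus \cite{maiorov}. Let $P_1,P_2,\dots$ be dense in $C([0,1])$, and choose $\phi\in C(\R)$ with $\phi(2i+s)=P_i(s)$ for $i\ge1$ and $s\in[0,1]$.

In the network of Section~\ref{subsec:upper}, all preactivations lie in $[-T+1,T-1]$ for some $T$. Each activation $g_v$ is a uniform limit on $[-T,T]$ of functions
\[
s\mapsto\phi\Bigl(2i+\frac{s+T}{2T}\Bigr).
\]
Substituting such a function rescales the incoming weights of $v$ and changes its bias, so it adds no nonzero weight. Let the approximation errors tend to zero. By induction over the layers and uniform continuity, the preactivations eventually stay in $[-T,T]$, and all neuron values converge uniformly. We obtain a network \eqref{eq:network} with the same nonzero pattern and error at most $2\varepsilon$.

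\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}
Put $n:=d^2$, $M:=(n+1)d+1$ and $\bc:=(\frac12,\dots,\frac12)$. Write $\partial_{\bv}f(\bx):=f(\bx+\bv)-f(\bx)$, and let $|\cdot|$ be the Euclidean norm.

\paragraph{Step 1: mixed differences of the target.}
For $\theta=(\bu,\bv_1,\dots,\bv_n)\in(\R^d\setminus\{0\})^{n+1}$, define
\[
T_\theta f:=\Bigl(\partial_{2\bu}\partial_{\bv_1}\cdots\partial_{\bv_n}f\bigl(\bc-\bu+\tfrac jM\bv_1\bigr)\Bigr)_{j\in[M]}.
\]
Choose a linear form $\lambda$ that vanishes at none of $\bu,\bv_1,\dots,\bv_n$, and take $f=P\circ\lambda$ with $\deg P\le\kappa$. A difference with nonzero step maps the univariate polynomials of degree at most $e$ onto those of degree at most $e-1$. So $T_\theta f$ can be the list of values, at $M$ distinct points, of any polynomial of degree at most $\kappa-n-1$. Since $\kappa-n-1\ge M-1$, the map $T_\theta:\mathcal P\to\R^M$ is onto.

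By Lemma~\ref{lem:generic}, generic $f$ has $T_\theta f\ne0$ for all $\theta$. Hence, for some $\varepsilon>0$,
\begin{equation}
|T_\theta f|_\infty>2^{n+1}\varepsilon\qquad\text{whenever}\quad|\bu|=\tfrac14,\quad|\bv_1|=\dots=|\bv_n|=\tfrac1{4(n+1)},
\label{eq:gap}
\end{equation}
because these $\theta$ form a compact set. For such $\theta$, all evaluation points lie within distance $\frac12$ of $\bc$, and hence in the cube. It therefore suffices to find such a $\theta$ with $T_\theta\Phi=0$, since then $\|f-\Phi\|>\varepsilon$.

\paragraph{Step 2: two subspaces that the first layer does not mix.}
Suppose that $W_1+W_2\le d^{3/2}-\frac32d$, which forces $d\ge3$. The inequality between the arithmetic and geometric means gives $(W_1+d)(W_2+d/2)\le d^3/4$. Call a second-layer neuron \emph{heavy} if it has at least $d/2$ nonzero incoming weights, and let $t-1$ be the number of heavy neurons. Then $t\le1+2W_2/d$, and so
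\[
t\Bigl(1+\frac{W_1}d\Bigr)\le\frac2{d^2}\,(W_1+d)\Bigl(W_2+\frac d2\Bigr)\le\frac d2 .
\]
Let $U$ be the span of the $t$ coordinate axes that carry the fewest nonzero first-layer weights. At most $tW_1/d$ of the vectors $\ba_i$ are not orthogonal to $U$. Let $V$ consist of the vectors that are orthogonal to $U$ and to these $\ba_i$. Then $\dim V\ge d/2$, and every $\ba_i$ is orthogonal to $U$ or to $V$. Hence each second-layer preactivation $\chi_r(\bx):=\sum_iw_{ri}\psi_i(\ba_i\cdot\bx)$ satisfies
\begin{equation}
\chi_r(\bc+\bu+\bv)=\chi_r(\bc+\bu)+\chi_r(\bc+\bv)-\chi_r(\bc)\qquad(\bu\in U,\ \bv\in V).
\label{eq:separate}
\end{equation}

\paragraph{Step 3: cancelling the heavy terms.}
Since $\dim U=t$, the Borsuk--Ulam theorem gives $\bu\in U$ with $|\bu|=\frac14$ and $\chi_r(\bc+\bu)=\chi_r(\bc-\bu)$ for all $t-1$ heavy neurons $r$. By \eqref{eq:separate}, $\chi_r(\bc+\bu+\bv)=\chi_r(\bc-\bu+\bv)$ for all $\bv\in V$. So $\partial_{2\bu}(g_r\circ\chi_r)$ vanishes on $\bc-\bu+V$ for every heavy $r$.

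\paragraph{Step 4: cancelling the other terms.}
At most $W_1+W_2\le n$ of the remaining terms of \eqref{eq:two} are nonconstant. Each depends on fewer than $d/2\le\dim V$ linear forms, so it is invariant under translation along some line in $V$. Choose $\bv_1,\dots,\bv_n\in V$ of the length prescribed in \eqref{eq:gap}, including one such direction for each of these terms. The difference operators commute, so $\partial_{\bv_1}\cdots\partial_{\bv_n}$ annihilates all terms that are not heavy. Together with Step~3 this gives $T_\theta\Phi=0$, which proves the lower bound. The bound on $\mu_{d,26}$ is Theorem~\ref{thm:upper} with $h=5$.\qed

\paragraph{Proof of Remark~\ref{rem:kolmogorov}.}
Suppose that $W_2\le d^2/4-d/2$, so that $t\le d/2$. Take any $t$ coordinate axes for $U$, and let $V:=U^\perp$. Each $\ba_i$ is orthogonal to $U$ or to $V$, so \eqref{eq:separate} holds. Group the terms $\gamma_i\psi_i(\ba_i\cdot\bx)$ by the coordinate that they read. Then Step~4 has at most $W_2+d\le n$ terms to remove, and Steps~3 and~4 apply unchanged.\qed

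\section{Proof of Theorem~\ref{thm:fanout}}
\label{app:fanout}
Let $i_0:=\lfloor\log_\Delta(\sqrt d/24)\rfloor$. We may assume $i_0\ge1$, so that $\sqrt d\ge48$. Consider any network of length at most $i_0$ that satisfies the fan-out hypothesis. Let $S$ be its set of nodes of fan-out greater than $\Delta$, and let $I$ be any set of $|S|+2\le3\sqrt d$ inputs. Then
\[
|R_S(I)|\le3\sqrt d\,\bigl(1+\Delta+\dots+\Delta^{i_0}\bigr)\le6\sqrt d\,\Delta^{i_0}\le\frac d4 .
\]
So in such a network every set $B$ as in Proposition~\ref{prop:bottleneck} has $|B|\ge3d/4$.

If the given network had $L<i_0$, its length would be at most $i_0$, and the set $B$ consisting of the output would contradict this. Hence $L\ge i_0$. For each $i\in[i_0]$, apply the same bound to the truncation at layer $i$ from Appendix~\ref{app:main}. It gives $|B_i|\ge3d/4$, so layer $i$ has at least $3d/4-1\ge d/2$ nodes with an incoming edge. Summing over $i$ proves the lower bounds on hidden nodes and on edges.

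For the upper bounds, the network of Section~\ref{subsec:upper} with $b=2$ has $O(\log d)$ layers, each with $O(d)$ neurons and weights, and its fan-outs are at most $\Delta_0$.\qed

\end{document}
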